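\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\hx}{\hat x}
\newcommand{\hv}{\hat v}
\newcommand{\sig}{\overrightarrow{\mathrm{sig}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\calclayout

\title[An Integral Criterion for Finite-Time Tracking]{An Integral Criterion for Finite-Time Tracking in the Pursuer--Evader Model}
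\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shim and Ahn proved that a group of pursuers in a nonsmooth pursuer--evader model tracks its evaders in finite time, provided that its dynamics is exactly homogeneous and that it never interacts with the unsuccessful pursuers. We keep their hypotheses for asymptotic tracking and replace homogeneity by a mild shape condition on the restoring forces and the convergence of explicit integrals. We treat two regimes. In the first, the flocking kernel vanishes near the range of distances of the unsuccessful pairs. In the second, it is positive on that range and each unsuccessful pair has a single-well potential, so that all-to-all interaction is allowed. When the forces and the kernel are comparable to products of powers and iterated logarithms, the integral condition is also necessary for finite-time tracking from the whole initial energy sublevel set. This is proved in the first regime, and in the second when there is exactly one unsuccessful pursuer. For such kernels in the first regime, if an integral diverges, then the proportion of low-energy data leading to finite-time tracking tends to zero with the energy.
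\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A predator following its prey and a drone following an evasive vehicle both face a target that reacts to being followed. In such problems it matters whether the distance to the target only tends to zero or actually vanishes after some time. When several pursuers also coordinate their motion, each of them can help or hinder the others.

Related questions have been studied in pursuit games \cite{Isa}, in the flocking model of Cucker and Smale \cite{CS} and its finite-time versions \cite{HWZ}, and in finite-time control \cite{BB,Hai,Shi,ZSZ}. Recently, Shim and Ahn \cite{SA} proposed a model in which one group of pursuers tracks its evaders in finite time while a second group stays away from its evaders forever.

Their proof uses homogeneity. It therefore needs kernels that are exact powers near the origin, two identities among the exponents, and a short-range flocking kernel that disconnects the two groups for all time. This leads to the following question.

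\begin{quote}
Which property of the kernels decides whether tracking takes finite time, and can finite-time tracking persist when the two groups interact?
\end{quote}

We first recall the model. For $i\in[N]:=\{1,\dots,N\}$, let $(x_i,v_i)$ and $(x_i^*,v_i^*)$ in $\mathbb R^d\times\mathbb R^d$ be the states of the $i$-th pursuer and evader. Fix $\alpha_1,\alpha_2,\alpha_3\in(0,1)$, and put
\begin{gather*}
q:=\alpha_3+1,\qquad \hx_i:=x_i-x_i^*,\qquad \hv_i:=v_i-v_i^*,\qquad r_i:=\|\hx_i\|_q,\\
\sig_\alpha(u):=\big(\mathrm{sgn}(u_l)|u_l|^\alpha\big)_{l=1}^d,\qquad
A_{ij}:=\frac{\kappa_f}{N}\phi_f(\|\hx_i-\hx_j\|_q).
\end{gather*}
Here $\|\cdot\|_q$ is the $\ell^q$-norm, and $\|\cdot\|$ will be the Euclidean norm. The system of \cite{SA} is
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i,\qquad \dot x_i^*=v_i^*,\\[1mm]
\displaystyle \dot v_i=\sum_{j\ne i}A_{ij}\big[\sig_{\alpha_1}(\hv_j-\hv_i)+\sig_{\alpha_1}(v_j^*-v_i^*)\big]-\gamma_i\sig_{\alpha_2}(\hv_i)-\kappa_{r,i}\phi_{r,i}(r_i^q)\sig_{\alpha_3}(\hx_i),\\[1mm]
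\displaystyle \dot v_i^*=\sum_{j\ne i}A_{ij}\sig_{\alpha_1}(v_j^*-v_i^*)-\gamma_i^*\sig_{\alpha_2}(\hv_i)-\kappa_{c,i}\phi_{c,i}(r_i^q)\sig_{\alpha_3}(\hx_i).
\end{cases}
\end{equation}
The kernels $\phi_f$, $\phi_{r,i}$ and $\phi_{c,i}$ describe flocking, attraction and repulsion. A solution always means a maximal $C^1$ solution, and uniqueness is not assumed. The set $[N]$ is split into two nonempty groups $\cN_1$ and $\cN_2$, of sizes $N_1$ and $N_2$. The pursuers of $\cN_1$ are the successful ones. We label the agents so that $1\in\cN_1$.

\begin{definition}[Finite-time tracking]\label{D1}
The group $\cN_1$ \emph{tracks in finite time} along a solution if there is $T<\infty$ such that $\hx_i(t)=0$ for all $i\in\cN_1$ and $t\ge T$. The tracking is \emph{uniform} on a set of initial data if one $T$ serves all solutions starting in that set.
\end{definition}

Our results hold under the hypotheses $(\cG1)$--$(\cG3)$ of \cite{SA} for asymptotic tracking, in two regimes. In the \emph{separated} regime, the flocking kernel vanishes near the range of the distances $r_j$, $j\in\cN_2$. In the \emph{coupled} regime, it is positive on that range and each pair in $\cN_2$ has a single-well potential. We proceed in four steps.

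\begin{itemize}
\item (Step A): Under a mild shape condition on the restoring forces, we bound the time needed to halve the energy (Lemma \ref{L3}).
\item (Step B): We deduce that convergence of the integrals \eqref{crit} gives finite-time tracking, uniformly on the initial energy sublevel set (Theorem \ref{T1}). This contains the main theorem of \cite{SA}. It also covers kernels such as $\phi_f(u)=(1+u^2)^{-1/2}$, which connect all agents.
\item (Step C): For forces and kernels of power-logarithmic type whose motion is overdamped, we find an open set of data on which the estimate of Step A gives the exact order of the decay time (Theorem \ref{T2}). In the coupled regime with $\alpha_1<\alpha_2$, this step is done for $d=1$.
\item (Step D): For power-logarithmic forces and kernels, and in every dimension, we conclude that the integral condition is necessary for finite-time tracking on the whole sublevel set, if the regime is separated or $N_2=1$ (Theorem \ref{T3}). In the coupled regime with $N_2\ge2$ we prove less: the condition is necessary for all the relative motion to stop in finite time.
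\end{itemize}

For example, consider the separated regime with $N_1\ge2$, $\kappa_f\phi_f(0)>0$, and $\kappa_{r,i}\phi_{r,i}(0)>\kappa_{c,i}\phi_{c,i}(0)$ for $i\in\cN_1$. For arbitrary continuous kernels of this kind, finite-time tracking holds on the whole (nontrivial) sublevel set if and only if
\[
\alpha_3<\min\{\alpha_1,\alpha_2\}.
\]
In this situation \cite{SA} requires kernels that are constant near the origin and $\alpha_1=\alpha_2=2\alpha_3/(1+\alpha_3)$.

Section \ref{sec:2} collects preliminary material and reviews earlier work. Section \ref{sec:3} contains the framework, the theorems and their proofs. Section \ref{sec:4} lists the questions that remain open.

\section{Preliminaries}\label{sec:2}

In this section we introduce the class of functions used for the converse results, write down the relative dynamics, and recall what is known.

\subsection{Tame functions}\label{sec:2.1}
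We write $u\asymp w$ if $u/w$ stays between two positive constants, near $0$ unless stated otherwise. Let $\ell_1(s):=\log(1/s)$ and $\ell_{n+1}:=\log\ell_n$.

\begin{definition}[Tame function]
A function $u$, positive for small $s>0$, is \emph{tame of order $p\in\mathbb R$} if $u(s)\asymp s^p\ell_1(s)^{\nu_1}\cdots\ell_n(s)^{\nu_n}$ for some $n\geq 0$ and real $\nu_1,\dots,\nu_n$.
\end{definition}

We use the following elementary facts. They follow from the lexicographic comparison of exponents, and from $\ell_n(w(s))\asymp\ell_n(s)$ when $w$ is tame of positive order.
\begin{itemize}
\item[(T1)] Sums, maxima, products and real powers of tame functions are tame. If $u,w$ are tame and $w$ has positive order, then $u\circ w$ is tame, and so is $w^{-1}$ when $w$ is continuous and increasing. If $u$ is continuous and tame of nonnegative order, then $\int_0^su\asymp su(s)$.
\item[(T2)] If $u$ and $w$ are tame, then $u=O(w)$ or $w=o(u)$.
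\item[(T3)] If $u$ is tame, then $u(\lambda s)\asymp u(s)$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. If $u$ is also continuous on some $[0,s_0]$, then $\max_{[0,s]}u\asymp u(s)$.
\end{itemize}

\subsection{Relative dynamics and energy}\label{sec:2.2}
Put $g_i:=\gamma_i-\gamma_i^*$ and $\psi_{r,i}:=\kappa_{r,i}\phi_{r,i}-\kappa_{c,i}\phi_{c,i}$. Define
\[
V_i(r):=\frac1q\int_0^{r^q}\psi_{r,i}\quad(i\in\cN_1),\qquad
V_j(r):=\frac{\kappa_{r,j}}q\int_0^{r^q}\phi_{r,j}+\frac{\kappa_{c,j}}q\int_{r^q}^\infty\phi_{c,j}\quad(j\in\cN_2).
\]
Then $V_i'(r)=r^{\alpha_3}\psi_{r,i}(r^q)$ for every $i$. Let $n_i:=r_i^{-\alpha_3}\sig_{\alpha_3}(\hx_i)$, with $n_i:=0$ if $r_i=0$. We have $\langle n_i,\hx_i\rangle=r_i$ and, by H\"older's inequality, $|\langle n_i,w\rangle|\le\|w\|_q$. Subtracting the equations in \eqref{model} gives
\begin{equation}\label{rel}
\dot{\hx}_i=\hv_i,\qquad \dot{\hv}_i=F_i-V_i'(r_i)n_i,\qquad
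F_i:=\sum_{j\ne i}A_{ij}\sig_{\alpha_1}(\hv_j-\hv_i)-g_i\sig_{\alpha_2}(\hv_i).
\end{equation}
The energy and the dissipation are
\[
\cE:=\sum_{i=1}^N\Big(\frac12\|\hv_i\|^2+V_i(r_i)\Big),\qquad
\cD:=\sum_{i<j}A_{ij}\|\hv_i-\hv_j\|_{1+\alpha_1}^{1+\alpha_1}+\sum_{i=1}^Ng_i\|\hv_i\|_{1+\alpha_2}^{1+\alpha_2}.
\]
We denote by $\cE_1$ the part of $\cE$ with $i\in\cN_1$.

\subsection{Previous results}\label{sec:2.3}
Fix an initial datum, and let $c_*$ be its energy. The hypotheses of \cite{SA} for asymptotic tracking are as follows.
\begin{itemize}
\item $(\cG1)$: $\kappa_f,\gamma_i,\gamma_i^*\ge0$ and $\kappa_{r,i},\kappa_{c,i}>0$. All kernels are nonnegative and continuous on $[0,\infty)$, except that $\phi_{c,j}$, $j\in\cN_2$, need only be defined and continuous on $(\underline r,\infty)$ for some $\underline r\ge0$, and is integrable at infinity.
\item $(\cG2)$: For $i\in\cN_1$, we have $g_i>0$, $\psi_{r,i}>0$ on $(0,\infty)$, and $qc_*<\int_0^\infty\psi_{r,i}$.
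\item $(\cG3)$: For $j\in\cN_2$, we have $g_j=0$, $r_j(0)^q>\underline r$, and
\[
qc_*<\min\Big\{\kappa_{r,j}\int_0^\infty\phi_{r,j},\ \kappa_{c,j}\int_{\underline r}^\infty\phi_{c,j}\Big\}.
\]
\end{itemize}
For $i\in\cN_1$ define $U_i$ by $V_i(U_i)=c_*$. For $j\in\cN_2$ set
\[
U_j:=\sup\Big\{s:\kappa_{r,j}\int_0^{s^q}\phi_{r,j}\le qc_*\Big\},\qquad
L_j:=\inf\Big\{s>\underline r^{1/q}:\kappa_{c,j}\int_{s^q}^\infty\phi_{c,j}\le qc_*\Big\}.
\]
Then $\underline r^{1/q}<L_j\le U_j<\infty$. Let $\cK$ be the set of relative states with $\cE\le c_*$ and $r_j^q>\underline r$ for $j\in\cN_2$. A \emph{solution from $\cK$} is a solution of \eqref{model} whose relative initial state lies in $\cK$.

\begin{proposition}[Energy estimates, \cite{SA}]\label{P1}
Assume $(\cG1)$--$(\cG3)$. The set $\cK$ is compact. On it, $r_i\le U_i$ for $i\in[N]$ and $r_j\ge L_j$ for $j\in\cN_2$. Every solution from $\cK$ is global, its relative state stays in $\cK$, and $\dot\cE=-\cD$.
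\end{proposition}

\begin{proof}
Each integral and each kinetic term in $\cE$ is nonnegative, hence at most $c_*$. This gives the bounds and compactness. Multiplying \eqref{rel} by $\hv_i$, summing, and using $A_{ij}=A_{ji}$ gives $\dot\cE=-\cD$. Thus the relative state stays in $\cK$. The equation for $(v_i^*)$ then has sublinear growth, so the solution is global.
\end{proof}

If $c_*=\min_\cK\cE$, then $\cE_1=0$ on $\cK$ and tracking holds from time zero. \emph{From now on we assume $c_*>\min_\cK\cE$.} Put $L:=\min_{\cN_2}L_j$ and $M:=\max_{\cN_1}U_i>0$.

The main theorem of Shim and Ahn \cite[Theorem 3.3]{SA} gives finite-time tracking, uniformly over the solutions with the fixed datum, under one more hypothesis. Its four alternatives can be stated together.
\begin{itemize}
\item $(\cG4)$: $L>3M$ and $\operatorname{supp}\phi_f\subset[0,L-M]$. Moreover, $\phi_f(u)=c_fu^\sigma$ on $[0,2M]$ and $V_i'(r)=c_ir^p$ on $[0,U_i]$ for $i\in\cN_1$, where $c_f,\sigma\ge0$, $c_i>0$, $p\ge\alpha_3$ and
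\begin{equation}\label{hom}
\frac p{\alpha_2}=\frac{p-\sigma}{\alpha_1}=\frac1{2-\alpha_2}.
\end{equation}
\end{itemize}

Homogeneity is known to be unnecessary for a single oscillator. Zavala-R\'io, Sanchez and Zamora-G\'omez \cite{ZSZ} proved finite-time stability of the scalar equation $\ddot x=-k_1\sig_p(x)-k_2\sig_\alpha(\dot x)$ for $0<p<\alpha<1$. Shi \cite[Theorem 3.2]{Shi} extended this to vector systems with one damping exponent $\alpha$ and a potential comparable to $\|x\|^{1+p}$ that satisfies a radial growth condition. He also gave a scalar counterexample for $p=\alpha$. We claim no novelty for that range of exponents. Those results do not cover forces of different orders for different agents, a second and position-dependent damping, logarithmic borderline cases, or the non-isolated equilibria of the coupled regime.

Two ideas in our proofs come from earlier work. Estimating the energy by testing the equation against the position is the classical multiplier method \cite{Kom}, and the same cross term appears in \cite{Shi,ZSZ}. The distinction between fast and slow orbits under sublinear friction was studied for scalar oscillators in \cite{AD,Vaz}. Open sets of slow solutions were obtained for other damped equations in \cite{AAH,GGH} by controlling a quotient of energies. The ratio $Y/E$ in Section \ref{sec:3.4} plays the role of that quotient.

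\section{Finite-time tracking success or failure}\label{sec:3}

Throughout this section $(\cG1)$--$(\cG3)$ are in force. Constants $c,C>0$ depend only on the parameters, the kernels and $c_*$. Further dependence is shown by a subscript.

\subsection{Framework}\label{sec:3.1}
Let $J:=\bigcup_{j\in\cN_2}[L_j,U_j]$.
\begin{itemize}
\item $(\cH1)$ (Interaction between the groups): One of the following holds.
\begin{itemize}
\item[(S)] \emph{Separated regime.} $\kappa_f\phi_f$ vanishes in a neighborhood of $J$.
\item[(C)] \emph{Coupled regime.} $\kappa_f\phi_f>0$ on $J$. For each $j\in\cN_2$ there are $L_j<a_j\le b_j<U_j$ such that $V_j'$ is negative on $[L_j,a_j)$, zero on $[a_j,b_j]$, and positive on $(b_j,U_j]$.
\end{itemize}
\end{itemize}
The \emph{active set} is $\cA:=\cN_1$ in (S) and $\cA:=[N]$ in (C). For $i\in\cN_1$ put $a_i=b_i:=0$. We call the sides of the wells $[a_i,b_i]$ \emph{branches}, and index them by $k=(i_k,\varsigma_k)$ with $\varsigma_k=\pm1$:
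\begin{align*}
&k=(i,+),\ i\in\cA: && s_k:=(r_i-b_i)_+, && f_k(s):=V_i'(b_i+s), && S_k:=U_i-b_i,\\
&k=(j,-),\ j\in\cA\cap\cN_2: && s_k:=(a_j-r_j)_+, && f_k(s):=-V_j'(a_j-s), && S_k:=a_j-L_j.
\end{align*}
Each restoring force $f_k$ is continuous on $[0,S_k]$, and is positive except for $f_k(0)=0$. Set $W_k(s):=\int_0^sf_k$ and
\[
|\hv|^2:=\sum_{i\in\cA}\|\hv_i\|^2,\qquad E:=\frac12|\hv|^2+\sum_kW_k(s_k).
\]
Thus $E=\cE_1$ in (S), and $E=\cE-\min_\cK\cE\ge\cE_1$ in (C). Finally, let
\[
\Phi(s):=\begin{cases}\kappa_f\max_{[0,2s]}\phi_f&\text{in (S) with }N_1\ge2,\\ 0&\text{in (S) with }N_1=1,\\ 1&\text{in (C)}.\end{cases}
\]
\begin{itemize}
\item $(\cH2)$ (Shape of the forces): There is $\theta>0$ such that $sf_k(s)\ge\theta W_k(s)$ for all $k$ and all small $s$. After decreasing $\theta$, this holds on $[0,S_k]$.
\item $(\cH3)$ (Integral condition): For every branch $k$, the integral
\begin{equation}\label{crit}
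\Theta_k(R):=\int_0^R\bigg[\Big(\frac{g_{i_k}}{f_k(s)}\Big)^{1/\alpha_2}+\Big(\frac{\Phi(4s)}{f_k(s)}\Big)^{1/\alpha_1}\bigg]ds
\end{equation}
is finite for $R=S_k$.
\item $(\cH4)$ (Tameness, used only in Section \ref{sec:3.4}): Every $f_k$ is tame. In (S) with $N_1\ge2$, the function $\kappa_f\phi_f$ is tame or vanishes near $0$.
\end{itemize}

\begin{remark}\label{R1}
\begin{enumerate}
\item Condition $(\cH2)$ holds if each $f_k$ is comparable near $0$ to a nondecreasing function. By (T1), it also follows from $(\cH4)$.
\item Condition $(\cG4)$ implies $(\cH1)$--$(\cH3)$. Indeed, $\operatorname{supp}\phi_f\subset[0,L)$ gives (S). By \eqref{hom}, the integrand in \eqref{crit} is $O(s^{-1/(2-\alpha_2)})$, which is integrable. No relation between $L$ and $M$ is needed in (S).
\item The single-well condition in (C) is automatic if $\phi_{r,j}$ is nondecreasing and $\phi_{c,j}$ is nonincreasing. In that case $r^{-\alpha_3}V_j'(r)$ is nondecreasing, and $V_j(L_j),V_j(U_j)\ge c_*>\min V_j$.
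\end{enumerate}
\end{remark}

\begin{remark}[An example in the coupled regime]\label{R2}
Let $\cN_1=\{1\}$, $\cN_2=\{2\}$, $\underline r=0$, $g_1=1$ and $g_2=0$, and let all the constants $\kappa$ equal $1$. For $m>0$ take
\[
\phi_{r,1}\equiv1,\qquad\phi_{c,1}\equiv0,\qquad\phi_{r,2}(u)=(u-1)_+^m,\qquad\phi_{c,2}(u)=(1-u)_+^m .
\]
Then $(\cG1)$--$(\cG3)$ hold whenever $0<q(m+1)c_*<1$. The numbers $L_2^q$ and $U_2^q$ equal $1\mp(q(m+1)c_*)^{1/(m+1)}$. If $\phi_f>0$ on $[L_2,U_2]$, then (C) holds with $a_2=b_2=1$. Since $f_{(1,+)}(s)=s^{\alpha_3}$ and $f_{(2,\pm)}(s)\asymp s^m$, conditions $(\cH2)$ and $(\cH4)$ hold. Condition $(\cH3)$ becomes
\begin{equation}\label{ex}
\alpha_3<\min\{\alpha_1,\alpha_2\}\qquad\text{and}\qquad m<\alpha_1 .
\end{equation}
\end{remark}

\subsection{Decay of the energy}\label{sec:3.2}
In this subsection we assume $(\cH1)$ and $(\cH2)$, and we consider an arbitrary solution from $\cK$. Let $D$ be the part of $\cD$ involving only active indices. Put
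\[
\bar\alpha:=\alpha_2\ \text{ in (S)},\qquad \bar\alpha:=\max\{\alpha_1,\alpha_2\}\ \text{ in (C)},\qquad \mu:=\frac{1-\bar\alpha}2 .
\]
For $i\in\cN_1$, the inequality $\|\hv_i\|^{1+\alpha_2}\le CD$ holds everywhere. In the coupled regime, the other velocities are controlled through the flocking term.

\begin{lemma}[Dissipation at low energy]\label{L1}
There is $0<e_0<\min\{1,\min_kW_k(S_k)\}$ with the following properties.
\begin{enumerate}
\item On $\cK\cap\{\cE_1\le e_0\}$ we have $|\hv|^{1+\bar\alpha}\le CD$. On the same set, in \textup{(S)} we have $A_{ij}=0$ for $i\in\cN_1$, $j\in\cN_2$, and in \textup{(C)} we have $\|\hv_i-\hv_j\|^{1+\alpha_1}\le CD$ for all $i,j$.
\item If $E(t_0)<e_0$, then $\dot E=-D$ on $[t_0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\in\cN_1$ and $j\in\cN_2$. The number $\|\hx_i-\hx_j\|_q$ lies within $r_i$ of the compact set $J$, and $r_i$ is small when $\cE_1$ is small. Hence, for small $e_0$, we have $A_{ij}=0$ in (S) and $A_{ij}\ge c$ in (C).

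In (C) this bounds $\|\hv_i-\hv_j\|^{1+\alpha_1}$ by $CD$ for pairs from different groups. The triangle inequality, through an agent of the other group, gives the bound for the remaining pairs. Velocities are bounded on $\cK$, so $|\hv|^{1+\bar\alpha}\le CD$ follows in both regimes.

In (C), assertion (2) is Proposition \ref{P1}. In (S), the equations for $\cN_1$ are closed as long as $E\le e_0$, and then $\dot E=-D\le0$. So $E$ cannot return to $e_0$.
\end{proof}

Let $I=[t_1,t_2]$, and let $h_i:I\to\mathbb R^d$, $i\in\cA$, be Lipschitz. Multiplying \eqref{rel} by $h_i$ and integrating gives
\begin{equation}\label{mult}
\int_I\sum_{i\in\cA}V_i'(r_i)\langle n_i,h_i\rangle\,dt=-\Big[\sum_{i\in\cA}\langle h_i,\hv_i\rangle\Big]_{t_1}^{t_2}+\int_I\sum_{i\in\cA}\big(\langle\dot h_i,\hv_i\rangle+\langle h_i,F_i\rangle\big)dt .
\end{equation}
Given a branch $k$ with $i=i_k$, take $h_i=\varsigma_ks_k\hx_i/r_i$ and let the other multipliers be zero. For $i\in\cN_1$ this means $h_i=\hx_i$, and for $i\in\cN_2$ we have $r_i\ge L_i>0$. In both cases $\|h_i\|\le Cs_k$ and $\|\dot h_i\|\le C\|\hv_i\|$ almost everywhere. The left side of \eqref{mult} is $\int_Is_kf_k(s_k)\,dt$. By $(\cH2)$,
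\begin{equation}\label{branch}
\int_IW_k(s_k)\,dt\le C\int_I\|\hv_i\|^2dt+C\sup_Is_k\cdot\Big(\sup_I\|\hv_i\|+\int_I\|F_i\|\,dt\Big).
\end{equation}
To estimate $F_i$, we use the identity $A\|w\|^\alpha=A^{\frac1{1+\alpha}}(A\|w\|^{1+\alpha})^{\frac\alpha{1+\alpha}}$. With H\"older's inequality it gives
\begin{equation}\label{hold}
\int_IA\,\|\sig_\alpha(w)\|\,dt\le C\Big(|I|\sup_IA\Big)^{\frac1{1+\alpha}}\Big(\int_IA\|w\|^{1+\alpha}dt\Big)^{\frac\alpha{1+\alpha}}
\end{equation}
for continuous $A\ge0$ and $w$.

\begin{lemma}[Uniform entrance time]\label{L2}
There is $T_0<\infty$ such that every solution from $\cK$ satisfies $E(T_0)<e_0$.
\end{lemma}

\begin{proof}
Let $T\ge1$ and $\zeta:=1/(1+\min\{\alpha_1,\alpha_2\})<1$. Since $\int_0^T\cD\le c_*$, estimate \eqref{hold} gives $\int_0^T\|F_i\|\le CT^\zeta$ for all $i$. For $i\in\cN_1$ we have $\|\hv_i\|^2\le C\cD$ on $\cK$. So \eqref{branch} yields $\int_0^T\cE_1\le CT^\zeta$.

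Next, $|\hv|^2\le C(\cD+\cE_1)$ on $\cK$. This follows from Lemma \ref{L1} where $\cE_1\le e_0$, and from $|\hv|^2\le2c_*$ elsewhere. Thus $\int_0^T|\hv|^2\le CT^\zeta$. Applying \eqref{branch} to all branches gives $\int_0^TE\le CT^\zeta$.

Choose $T_0\ge1$ with $CT_0^{\zeta-1}<e_0$. Then $E(t_0)<e_0$ for some $t_0\le T_0$, and Lemma \ref{L1}(2) completes the proof.
\end{proof}

For $0<e\le e_0$, define the length scales $\rho_k(e):=W_k^{-1}(e)$ and $\rho:=\max_k\rho_k$. The corresponding time scales are
\begin{equation}\label{tau}
\tau_k(e):=\rho_k\Big(\frac{g_{i_k}\rho_k}e\Big)^{1/\alpha_2}+\rho_k\Big(\frac{\Phi(\rho)\rho_k}e\Big)^{1/\alpha_1},\qquad\tau:=\max_k\tau_k,
\end{equation}
where $\rho_k$ and $\rho$ are evaluated at $e$. Let $\beta_k:=\alpha_2$ if $i_k\in\cN_1$, and $\beta_k:=\alpha_1$ otherwise. Then $\beta_k\le\bar\alpha$ and $\rho_k(\rho_k/e)^{1/\beta_k}\le C\tau_k$.

\begin{lemma}[Halving time]\label{L3}
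Suppose that $E\le e<e_0$ on an interval $I=[t_1,t_2]$. For every branch $k$ and every $\eta>0$,
\begin{equation}\label{int}
\int_I|\hv|^2dt\le Ce^{1+\mu},\qquad\int_IW_k(s_k)\,dt\le\eta e|I|+C_\eta e\big(e^\mu+\tau_k(e)\big).
\end{equation}
If also $E\ge e/2$ on $I$, then $|I|\le C(e^\mu+\tau(e))$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}, we have $\int_ID\le e$ and $|\hv|^2\le(2e)^\mu|\hv|^{1+\bar\alpha}\le Ce^\mu D$. This gives the first estimate.

For the second, we bound the remaining terms of \eqref{branch}, using $s_k\le\rho_k$ and $\|\hv_i\|\le\sqrt{2e}$.

\noindent$\bullet$ (Boundary term): With $\beta=\beta_k$, the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{bdry}
\rho_k\sqrt e=e\Big[\rho_k\Big(\frac{\rho_k}e\Big)^{1/\beta}\Big]^{\frac\beta{1+\beta}}\Big[e^{\frac{1-\beta}2}\Big]^{\frac1{1+\beta}}\le Ce\big(\tau_k(e)+e^\mu\big).
\end{equation}

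\noindent$\bullet$ (Friction term): By Lemma \ref{L1}, only active indices contribute to $F_{i_k}$, and their weights are at most $C\Phi(\rho(e))$. Let $(B,\alpha)$ be either $(\Phi(\rho),\alpha_1)$ or $(g_{i_k},\alpha_2)$. By \eqref{hold}, the corresponding part of $\rho_k\int_I\|F_{i_k}\|$ is at most
\begin{equation}\label{fric}
C\rho_k(B|I|)^{\frac1{1+\alpha}}e^{\frac\alpha{1+\alpha}}=Ce|I|^{\frac1{1+\alpha}}\Big[\rho_k\Big(\frac{B\rho_k}e\Big)^{1/\alpha}\Big]^{\frac\alpha{1+\alpha}} .
\end{equation}
The bracket is at most $\tau_k(e)$, so Young's inequality proves \eqref{int}.

If $E\ge e/2$ on $I$, then $e|I|/2\le\int_IE$. We insert \eqref{int} and choose $\eta$ small enough to absorb the terms $\eta e|I|$.
\end{proof}

\subsection{Finite-time tracking success}\label{sec:3.3}
We now sum the halving times.

\begin{theorem}[Finite-time tracking success]\label{T1}
Assume $(\cG1)$--$(\cG3)$ and $(\cH1)$--$(\cH3)$. There is $T<\infty$ such that every solution from $\cK$ satisfies $E(t)=0$ for $t\ge T$. In particular,
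\[
\hx_i(t)=\hv_i(t)=0\quad(i\in\cN_1,\ t\ge T),\qquad r_j(t)\ge L_j\quad(j\in\cN_2,\ t\ge0).
\]
In the coupled regime, $\hv_j(t)=0$ and $r_j(t)\in[a_j,b_j]$ also hold for $j\in\cN_2$ and $t\ge T$. If $E(0)=e\in(0,e_0)$, then $E$ vanishes no later than
\begin{equation}\label{settle}
C\Big(e^\mu+\sum_k\Theta_k(\rho_k(e))\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{L1}(2) and \ref{L2} and Proposition \ref{P1}, it suffices to prove \eqref{settle}. Put $e_m:=2^{-m}e$ for $m\geq0$, so that in this proof $e_0$ stands for $e$. The function $E$ is nonincreasing, and the set $\{t:E(t)>0\}$ is covered by the intervals $\{t:e_{m+1}\le E(t)\le e_m\}$. By Lemma \ref{L3}, its length is at most $Ce^\mu+C\sum_m\tau(e_m)$.

Define $\tilde\tau_k$ as in \eqref{tau}, with $\Phi(\rho_k)$ in place of $\Phi(\rho)$. Then $\tau\le C\sum_k\tilde\tau_k$. In (C) this is clear because $\Phi$ is constant. In (S) all the $g_{i_k}$ are positive, so at each level it suffices to use a branch with $\rho_k=\rho$.

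Fix $k$ and $\alpha\in\{\alpha_1,\alpha_2\}$, and put $\lambda_l:=2^{-l}\rho_k(e)$. H\"older's inequality gives
\[
\lambda_{l+2}=\int_{\lambda_{l+2}}^{\lambda_{l+1}}ds\le W_k(\lambda_{l+1})^{\frac1{1+\alpha}}\Big(\int_{\lambda_{l+2}}^{\lambda_{l+1}}f_k^{-1/\alpha}ds\Big)^{\frac\alpha{1+\alpha}} .
\]
Let $\mathcal M_l$ be the set of $m$ with $\lambda_{l+1}<\rho_k(e_m)\le\lambda_l$. For these $m$ we have $e_m>W_k(\lambda_{l+1})$. Summing a geometric series, we obtain
\[
\sum_{m\in\mathcal M_l}\rho_k(e_m)^{1+1/\alpha}e_m^{-1/\alpha}\le C\lambda_l^{1+1/\alpha}W_k(\lambda_{l+1})^{-1/\alpha}\le C\int_{\lambda_{l+2}}^{\lambda_{l+1}}f_k^{-1/\alpha}ds .
\]
Moreover, $\Phi(\rho_k(e_m))\le\Phi(\lambda_l)\le\Phi(4s)$ for $m\in\mathcal M_l$ and $s\ge\lambda_{l+2}$. Summing over $l\ge0$ gives $\sum_m\tilde\tau_k(e_m)\le C\Theta_k(\rho_k(e))$, which proves \eqref{settle}.
\end{proof}

\subsection{Slow solutions and necessity of the integral condition}\label{sec:3.4}
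We now assume $(\cH1)$ and $(\cH4)$. By (T1), the functions $W_k$, $\rho_k$, $\rho$, $\tau_k$ and $\tau$ are tame. After decreasing $\theta\in(0,1]$, we have
\[
\theta W_k(s)\le sf_k(s)\le\theta^{-1}W_k(s)\qquad\text{on }[0,S_k].
\]
Integrating these bounds for the logarithmic derivative of $W_k$ gives, for $\lambda\ge1$ and arguments in the domains,
\begin{equation}\label{scale}
W_k(\lambda s)\le\lambda^{1/\theta}W_k(s),\qquad\lambda^\theta\le\frac{\rho_k(\lambda e)}{\rho_k(e)}\le\lambda^{1/\theta} .
\end{equation}
The second estimate also holds for $\rho$. In Lemmas \ref{L4}--\ref{L6} we further assume that
\begin{equation}\label{over}
e^\mu=o(\tau(e))\ \text{ as }e\downarrow0,\qquad\text{and}\qquad d=1\ \text{ if (C) holds and }\alpha_1<\alpha_2 .
\end{equation}
The first condition expresses that the motion is overdamped. We shall see that it is automatic when $(\cH3)$ fails.

Call a branch \emph{weak} if $\tau_k\asymp\tau$, and \emph{strong} otherwise. By (T2), weak branches exist, and $\tau_k=o(\tau)$ for strong ones. Put
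\[
\tau^{(1)}:=\rho\Big(\frac{\Phi(\rho)\rho}e\Big)^{1/\alpha_1},\qquad\tau^{(2)}:=\rho\Big(\frac\rho e\Big)^{1/\alpha_2}.
\]
By (T2) again, one of two cases occurs:
\[
\text{Case I: }\ \tau^{(1)}=O(\tau^{(2)}),\qquad\qquad\text{Case II: }\ \tau^{(2)}=o(\tau^{(1)}).
\]
Since $f_k(0)=0$, we have $\rho_k(e)/e\to\infty$. Hence in (C), Case II occurs exactly when $\alpha_1<\alpha_2$. In (S), Case II requires $N_1\ge2$ and a tame $\kappa_f\phi_f$. We claim that every weak branch satisfies
\begin{equation}\label{weak}
\tau\asymp\rho_k(\rho_k/e)^{1/\beta_k}\ \text{ in Case I},\qquad\rho_k\asymp\rho\ \text{ and }\ \tau\asymp\tau^{(1)}\ \text{ in Case II}.
\end{equation}
In (C) with $\alpha_2\le\alpha_1$, this is read off from \eqref{tau}. In all other situations $\tau\asymp\tau^{(1)}+\tau^{(2)}$ and $\tau_k\le C(\rho_k/\rho)\tau$. So weak branches have $\rho_k\asymp\rho$, and \eqref{weak} follows.

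In Case I, the slow quantity is the displacement of the weak branches. In Case II, a common translation of all active agents can relax quickly, so we follow their relative positions instead. On $\cK\cap\{E<e_0\}$ define
\[
y:=\max_{i\in\cA}\dist\big(\|\hx_i-\hx_1\|_q,[a_i,b_i]\big),\qquad
Y:=\begin{cases}\max_{k\text{ weak}}W_k(s_k)&\text{in Case I},\\ \rho^{-1}(y/2)&\text{in Case II},\end{cases}
\]
where $\rho(0):=0$. The triangle inequality gives $y\le2\rho(E)$. Thus $Y$ is continuous and $0\le Y\le E$.

The next two lemmas show that $Y$ can only decrease slowly, whereas $E$ decreases quickly when $Y/E$ is small.

\begin{lemma}[Slow decrease of $Y$]\label{L4}
Let $\Lambda\ge2$, and let $e>0$ be small, depending on $\Lambda$. If $E\le\Lambda e$ on $I=[t_1,t_2]$, $Y(t_1)\ge2e$ and $Y(t_2)\le e$, then $|I|\ge c_\Lambda\tau(e)$.
\end{lemma}

\begin{proof}
Note that $\int_ID\le\Lambda e$.

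\noindent$\bullet$ (Case I): Some weak branch has $s_k(t_1)\ge\rho_k(2e)\ge2^\theta\rho_k(e)$ and $s_k(t_2)\le\rho_k(e)$. Let $\beta=\beta_k$. We have $\|\hv_{i_k}\|^{1+\beta}\le CD$. For $i_k\in\cN_2$ this is Lemma \ref{L1}, since $\bar\alpha=\alpha_1$ in that case. Hence
\[
(2^\theta-1)\rho_k(e)\le\int_I\|\hv_{i_k}\|_q\,dt\le C|I|^{\frac\beta{1+\beta}}(\Lambda e)^{\frac1{1+\beta}} .
\]
The claim follows from \eqref{weak}.

\noindent$\bullet$ (Case II): Let $i$ attain the maximum defining $y(t_1)$, and put $w(t):=\dist(\|\hx_i-\hx_1\|_q,[a_i,b_i])$. Then $w(t_1)\ge2^{1+\theta}\rho(e)$ and $w(t_2)\le2\rho(e)$. Let $t_3\in I$ be the first time at which $w=2\rho(e)$. On $[t_1,t_3]$ we have $2\rho(e)\le w\le2\Lambda^{1/\theta}\rho(e)$, and we claim that
\[
\Phi(\rho(e))\|\hv_i-\hv_1\|^{1+\alpha_1}\le C_\Lambda D .
\]
In (C) this is Lemma \ref{L1}. In (S) it holds because $A_{i1}=\kappa_f\phi_f(w)/N\ge c_\Lambda\Phi(\rho(e))$ by (T3). Therefore
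\[
c\rho(e)\le\int_{t_1}^{t_3}\|\hv_i-\hv_1\|_q\,dt\le C_\Lambda|I|^{\frac{\alpha_1}{1+\alpha_1}}\Big(\frac e{\Phi(\rho(e))}\Big)^{\frac1{1+\alpha_1}} .
\]
This says that $|I|\ge c_\Lambda\tau^{(1)}(e)$, and \eqref{weak} completes the proof.
\end{proof}

\begin{lemma}[Fast decrease of $E$]\label{L5}
There are $\eps_0\in(0,1)$ and a function $\omega(e)=o(\tau(e))$ with the following property for small $e>0$. If $e/2\le E\le e$ and $Y\le\eps_0e$ on an interval $I=[t_1,t_2]$, then $|I|\le\omega(e)$.
\end{lemma}

\begin{proof}
Let $\tau':=0$ in Case I and $\tau':=\tau^{(2)}$ in Case II. We show that for each $\eta>0$,
\begin{equation}\label{claim}
\sum_{k\text{ weak}}\int_IW_k(s_k)\,dt\le(C\eps_0+\eta)e|I|+C_\eta e\big(e^\mu+\tau'(e)\big),
\end{equation}
with constants independent of $\eps_0$. Assume this for the moment. We add \eqref{int} for the kinetic energy and the strong branches, use $\int_IE\ge e|I|/2$, and fix $\eps_0$ and $\eta$ small. This gives
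\[
|I|\le C\Big(e^\mu+\tau'(e)+\sum_{k\text{ strong}}\tau_k(e)\Big)=:\omega(e),
\]
and $\omega=o(\tau)$ as required.

In Case I, \eqref{claim} follows at once from $Y\le\eps_0e$. In Case II, put $\delta:=2\rho(\eps_0e)$, so that $y\le\delta$ on $I$. We use \eqref{mult} with the same multiplier for all active agents:
\[
h_i=z:=\Big(1-\frac{4\delta}{r_1}\Big)_+\hx_1,\qquad\text{with }z:=0\text{ if }r_1=0 .
\]
We have $\|z\|_q=(r_1-4\delta)_+\le\rho(e)$ and $\|\dot z\|\le C\|\hv_1\|$ almost everywhere. By scaling, $C$ is independent of $\delta$. The flocking forces cancel in the sum over $\cA$, so $\sum_{i\in\cA}F_i=-\sum_{i\in\cN_1}g_i\sig_{\alpha_2}(\hv_i)$. Apply the first estimate in \eqref{int}, and apply \eqref{bdry} and \eqref{fric} with $\rho$ in place of $\rho_k$ and exponent $\alpha_2$. We obtain
\begin{equation}\label{Pint}
\int_IP\,dt\le\eta e|I|+C_\eta e\big(e^\mu+\tau^{(2)}(e)\big),\qquad P:=\sum_kf_k(s_k)\,\varsigma_k\langle n_{i_k},z\rangle .
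\end{equation}

Next we check that
\begin{equation}\label{sign}
\varsigma_k\langle n_{i_k},z\rangle\ge\tfrac12\|z\|_q\qquad\text{whenever }s_k>0 .
\end{equation}
We may assume $r_1>4\delta$, since otherwise $z=0$. Let $i=i_k$. If $i\in\cN_1$, then $\|\hx_i-\hx_1\|_q\le\delta$, and so
\[
\langle n_i,\hx_1\rangle\ge r_i-\delta\ge r_1-2\delta\ge r_1/2 .
\]
If $i\in\cN_2$, then $d=1$ and $n_i=\pm1$. For small $e$ we have $r_1<L_i\le r_i$, so $|\hx_i-\hx_1|=r_i-n_i\hx_1$. This number lies in $[a_i-\delta,b_i+\delta]$. For either sign $\varsigma_k$, it follows that $\varsigma_kn_i\hx_1\ge s_k-\delta>-\delta$. Since $|\hx_1|>4\delta$, we must have $\varsigma_kn_i\hx_1=r_1$. As $z$ is a positive multiple of $\hx_1$, this proves \eqref{sign}.

In particular, all terms of $P$ are nonnegative. The triangle inequality gives $s_k\le r_1+\delta$, hence $\|z\|_q\ge s_k-5\delta$. If $s_k\ge10\delta$, the $k$-th term of $P$ is therefore at least $s_kf_k(s_k)/4\ge\theta W_k(s_k)/4$. If $s_k<10\delta$ and $k$ is weak, then $s_k\le C\rho_k(\eps_0e)$ by \eqref{weak}, so $W_k(s_k)\le C\eps_0e$ by \eqref{scale}. Thus
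\[
\sum_{k\text{ weak}}W_k(s_k)\le\frac4\theta P+C\eps_0e .
\]
Together with \eqref{Pint}, this proves \eqref{claim}.
\end{proof}

\begin{lemma}[Persistence of slow motion]\label{L6}
For every sufficiently small $\eps>0$ there is $e_\eps\in(0,e_0)$ such that
\[
\cO_\eps:=\{\cE<c_*,\ E<e_\eps,\ Y>2\eps E\}\subset\cK
\]
is open and contains states with arbitrarily small $E>0$. Every solution starting in $\cO_\eps$ satisfies $Y>\eps E$ as long as $E>0$.
\end{lemma}

\begin{proof}
Let $\eps<\min\{\eps_0,2^{-1-1/\theta}\}$. Openness follows from continuity, and $E>0$ on $\cO_\eps$ because $Y\le E$.

Suppose that the last assertion fails. Let $t_2$ be the first time at which $Y=\eps E$, and put $e:=E(t_2)>0$. Since $Y(0)>2\eps e$, there is a last time $t_1<t_2$ at which $Y=2\eps e$. On $[t_1,t_2]$ we have
\[
Y\le2\eps e,\qquad e\le E\le Y/\eps\le2e .
\]
Lemma \ref{L5} at level $2e$ gives $t_2-t_1\le\omega(2e)$. Lemma \ref{L4} at level $\eps e$, with $\Lambda=2/\eps$, and (T3) give $t_2-t_1\ge c_\eps\tau(2e)$. Since $e<e_\eps$ and $\omega=o(\tau)$, this is a contradiction when $e_\eps$ is small.

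It remains to exhibit states in $\cO_\eps$. Give all agents zero relative velocity, and put each at a minimum of its potential, except for one branch $k$ with $s_k=\rho_k(e)$. Then $E=e$, and $\cE<c_*$ for small $e$. In Case I, choose $k$ weak, so that $Y=e$.

In Case II, choose $k$ with $\rho_k(e)=\rho(e)$. We can arrange that $y\ge\rho(e)$. If $i_k\ne1$, this holds because $\hx_1=0$. If $i_k=1$ in (S), it holds because another agent of $\cN_1$ has $\hx_i=0$. If $i_k=1$ in (C), take $\hx_1=-\rho(e)$ and $\hx_j=b_j$ for $j\in\cN_2$. Now \eqref{scale} gives $Y\ge2^{-1/\theta}e>2\eps E$.
\end{proof}

\begin{theorem}[Exact order of the decay time]\label{T2}
Assume $(\cG1)$--$(\cG3)$, $(\cH1)$, $(\cH4)$ and \eqref{over}. Fix a small $\eps>0$ and let $\Lambda:=2/\eps$. After decreasing $e_\eps$ if necessary, every solution starting in the nonempty open set $\cO_\eps$ satisfies
\begin{equation}\label{two}
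c_\eps\int_e^{E(0)}\tau(u)\frac{du}u\le t(e)\le C\int_e^{E(0)}\tau(u)\frac{du}u,\qquad0<e\le\frac{E(0)}\Lambda,
\end{equation}
where $t(e)$ is the first time at which $E=e$.
\end{theorem}

\begin{proof}
By Lemma \ref{L3} and \eqref{over}, passing from a level $u$ to $u/2$ takes time at most $C\tau(u)$. We sum over the levels $u=2^{-m}E(0)>e$ and use (T3). This gives the upper bound, and in particular $t(e)<\infty$.

Let $\Lambda u\le E(0)$. By Lemma \ref{L6}, $Y>2u$ at time $t(\Lambda u)$, whereas $Y\le u$ at time $t(u)$. Lemma \ref{L4} gives $t(u)-t(\Lambda u)\ge c_\eps\tau(u)$. Let $m\ge1$ be the largest integer with $\Lambda^me\le E(0)$. Then, by (T3),
\[
t(e)\ge c_\eps\sum_{l=0}^{m-1}\tau(\Lambda^le)\ge c_\eps'\int_e^{E(0)}\tau(u)\frac{du}u .\qedhere
\]
\end{proof}

We can now characterize finite-time tracking. The next theorem does not assume \eqref{over}.

\begin{theorem}[Criterion for finite-time tracking]\label{T3}
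Assume $(\cG1)$--$(\cG3)$, $(\cH1)$ and $(\cH4)$, with $c_*>\min_\cK\cE$. For every $d\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] The integral condition $(\cH3)$ holds.
\item[(b)] There is $T<\infty$ such that $E(t)=0$ for $t\ge T$ along every solution from $\cK$.
\item[(c)] Along every solution from $\cK$, $E$ vanishes in finite time.
\end{enumerate}
If \textup{(S)} holds or $N_2=1$, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] The group $\cN_1$ tracks in finite time along every solution from $\cK$.
\end{enumerate}
Moreover, suppose that \textup{(S)} holds and $(\cH3)$ fails. Fix the initial relative states of $\cN_2$, with energy less than $c_*$. Let $B(e):=\{\cE_1<e\}\subset\mathbb R^{2dN_1}$. Let $B_{\rm ft}(e)\subset B(e)$ consist of the data for which $\cN_1$ tracks in finite time along at least one solution. Then, with $|\cdot|$ denoting outer Lebesgue measure,
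\begin{equation}\label{dens}
\lim_{e\downarrow0}\frac{|B_{\rm ft}(e)|}{|B(e)|}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{T1} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is clear.

\noindent$\bullet$ (Proof of (c)$\Rightarrow$(a)): For small $e$ and $\rho_k(e/2)\le s\le\rho_k(e)$, we have
\[
f_k(s)\ge\frac{\theta e}{2\rho_k(e)},\qquad\Phi(4s)\le C\Phi(\rho(e)),
\]
the latter by (T3). So this range of $s$ contributes at most $C\tau(e)$ to \eqref{crit}. If $(\cH3)$ fails, summing over dyadic levels gives $\int_0\tau(u)\,du/u=\infty$. The order of $\tau$ is then nonpositive, so $e^\mu=o(\tau(e))$.

If the dimension condition in \eqref{over} holds, then \eqref{two} gives $t(e)\to\infty$ as $e\downarrow0$. Thus $E$ never vanishes along solutions from $\cO_\eps$, and (c) fails.

Otherwise, apply this conclusion to the system with $d=1$ and the same parameters, kernels and $c_*$. Placing one of its slow solutions on a coordinate axis of $\mathbb R^d$ gives a solution from $\cK$ with the same $E$. Again (c) fails.

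\noindent$\bullet$ (Proof of (d)$\Rightarrow$(c)): Suppose that $\hx_i=0$ on $[T,\infty)$ for all $i\in\cN_1$. Then $\hv_i=\dot{\hv}_i=0$ there, which gives $E=0$ in (S). In (C) with $\cN_2=\{j\}$, equation \eqref{rel} for $i=1$ reads $A_{1j}\sig_{\alpha_1}(\hv_j)=0$, and $A_{1j}=\kappa_f\phi_f(r_j)/N>0$. So $\hv_j=0$ on $[T,\infty)$. The equation for $j$ now gives $V_j'(r_j)=0$, and $E=0$.

\noindent$\bullet$ (Proof of \eqref{dens}): Fix a small $\eps>0$. By the two preceding steps, no datum in $\cO_\eps$ leads to finite-time tracking. Hence, for small $e$,
\[
B_{\rm ft}(e)\subset B(e)\cap\{Y\le2\eps e\}.
\]
Let $Q(e)$ be the product set defined by $r_i<\rho_{(i,+)}(e)$ and $\|\hv_i\|^2<2e$ for $i\in\cN_1$. Then $Q(e/(2N_1))\subset B(e)\subset Q(e)$, so $|Q(e)|\le C|B(e)|$ by \eqref{scale}.

In Case I, fix a weak branch $k$. The inequality $Y\le2\eps e$ forces $r_{i_k}\le(2\eps)^\theta\rho_k(e)$. In Case II, choose $i$ with $\rho_{(i,+)}(e)=\rho(e)$ and another index $i'\in\cN_1$. The same inequality forces $\|\hx_i-\hx_{i'}\|_q\le2y\le4(2\eps)^\theta\rho(e)$.

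In both cases, Fubini's theorem gives $|B_{\rm ft}(e)|\le C\eps^{\theta d}|Q(e)|$, with $C$ independent of $\eps$. Letting first $e\downarrow0$ and then $\eps\downarrow0$ proves \eqref{dens}.
\end{proof}

For power-like kernels, the criterion replaces the two identities \eqref{hom} by two inequalities.

\begin{corollary}[Power-like kernels]\label{C1}
Assume $(\cG1)$--$(\cG3)$ and \textup{(S)}, with $c_*>\min_\cK\cE$, $N_1\ge2$ and $\kappa_f>0$. Suppose that $\phi_f(s)\asymp s^\sigma$ and $V_i'(s)\asymp s^{p_i}$ for $i\in\cN_1$. Set
\[
p:=\max_{i\in\cN_1}p_i,\qquad\Gamma:=\max\Big\{\frac p{\alpha_2},\ \frac{p-\sigma}{\alpha_1}\Big\}.
\]
If $\Gamma<1$, then $\cN_1$ tracks in finite time, uniformly on $\cK$. If $\Gamma\ge1$, then \eqref{dens} holds. In that case every solution from the nonempty open set $\cO_\eps$ satisfies, as $t\to\infty$,
\[
-\log\max_{i\in\cN_1}r_i(t)\asymp t\quad\text{if }\Gamma=1,\qquad\max_{i\in\cN_1}r_i(t)\asymp t^{-1/(\Gamma-1)}\quad\text{if }\Gamma>1 .
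\]
\end{corollary}

\begin{proof}
Condition $(\cH3)$ is equivalent to $\Gamma<1$, so the first two assertions follow from Theorem \ref{T3}. We have $\rho(e)\asymp e^{1/(1+p)}$ and $\tau\asymp\rho^{1-\Gamma}$. Along solutions from $\cO_\eps$, the inequality $Y>\eps E$, together with \eqref{scale} and $\rho_k\asymp\rho$ for weak $k$, gives $\max_{\cN_1}r_i\asymp\rho(E)$. Since $t(E(t))\le t\le t(E(t)/2)$, the rates follow from \eqref{two}.
\end{proof}

\begin{remark}\label{R3}
\begin{enumerate}
\item The criterion also decides the borderline case. In the setting of Corollary \ref{C1}, let $\sigma=0$ and $\alpha:=\min\{\alpha_1,\alpha_2\}>\alpha_3$, and suppose instead that $V_i'(s)\asymp s^\alpha(\log(1/s))^\nu$ for $i\in\cN_1$. Then finite-time tracking holds on $\cK$ if and only if $\nu>\alpha$.
\item In the example of Remark \ref{R2}, finite-time tracking holds on $\cK$ if and only if \eqref{ex} holds. So it can hold with an everywhere positive flocking kernel, and it then depends on the potential of the unsuccessful pair.
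\item The support bound $\operatorname{supp}\phi_f\subset[0,L)$, which implies (S), cannot be enlarged to $[0,(1+\delta)L)$ for any fixed $\delta>0$. In Remark \ref{R2}, take $m=1$ and $\alpha_3<\min\{\alpha_1,\alpha_2\}$. Choose $c_*$ so small that $U_2<(1+\delta)L_2$, and let $\phi_f(u)=(R-u)_+$ with $U_2<R<(1+\delta)L_2$. The integral \eqref{crit} converges for the successful pursuer. Nevertheless, by (2), it fails to track in finite time along some solution from $\cK$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:4}

Under the asymptotic tracking hypotheses of \cite{SA} and the shape condition $(\cH2)$, convergence of the integrals \eqref{crit} gives uniform finite-time tracking in both the separated and the coupled regime. For tame forces and kernels, this condition is also necessary in the separated regime, and in the coupled regime with one unsuccessful pursuer.

Several questions remain open. In the coupled regime with $N_2\ge2$, the forces exerted by the unsuccessful pursuers on $\cN_1$ might cancel, and we have not proved that (d) implies (c) in Theorem \ref{T3}. We have not treated flocking kernels that satisfy neither (S) nor (C), such as those vanishing on only a part of $J$. Finally, \eqref{dens} concerns the limit of small energy. We do not know whether divergence of \eqref{crit} in the separated regime rules out finite-time tracking for almost every datum in $\cK$.

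\begin{thebibliography}{99}
\bibitem{AAH} M. Abdelli, M. Anguiano and A. Haraux, \emph{Existence, uniqueness and global behavior of the solutions to some nonlinear vector equations in a finite dimensional Hilbert space}, arXiv:1512.06537.
\bibitem{AD} H. Amann and J. I. D\'iaz, \emph{A note on the dynamics of an oscillator in the presence of strong friction}, Nonlinear Anal. \textbf{55} (2003), 209--216.
\bibitem{BB} S. P. Bhat and D. S. Bernstein, \emph{Geometric homogeneity with applications to finite-time stability}, Math. Control Signals Systems \textbf{17} (2005), 101--127.
\bibitem{CS} F. Cucker and S. Smale, \emph{Emergent behavior in flocks}, IEEE Trans. Automat. Control \textbf{52} (2007), 852--862.
\bibitem{GGH} M. Ghisi, M. Gobbino and A. Haraux, \emph{Optimal decay estimates for the general solution to a class of semi-linear dissipative hyperbolic equations}, arXiv:1306.3644.
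\bibitem{HWZ} S.-Y. Ha, X. Wang and F. Zeng, \emph{Finite-time flocking of an infinite set of Cucker--Smale particles with sublinear velocity couplings}, arXiv:2602.11555.
\bibitem{Hai} V. T. Haimo, \emph{Finite time controllers}, SIAM J. Control Optim. \textbf{24} (1986), 760--770.
\bibitem{Isa} R. Isaacs, \emph{Differential Games}, Wiley, 1965.
\bibitem{Kom} V. Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}, Masson and Wiley, 1994.
\bibitem{Shi} X. Shi, \emph{Finite-time stabilization of inertial optimization dynamics via nonlinear feedback}, arXiv:2612.00819.
\bibitem{SA} W. Shim and H. Ahn, \emph{Finite-time tracking success or failure in the pursuer--evader model}, arXiv:2611.01054.
\bibitem{Vaz} J. L. V\'azquez, \emph{The nonlinearly damped oscillator}, ESAIM Control Optim. Calc. Var. \textbf{9} (2003), 231--246.
\bibitem{ZSZ} A. Zavala-R\'io, T. Sanchez and G. I. Zamora-G\'omez, \emph{On the continuous finite-time stabilization of the double integrator}, SIAM J. Control Optim. \textbf{60} (2022).
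\end{thebibliography}

\end{document}
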